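# The Exact Limit of Learning from Indirect Samples on Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden random variable $X$ is observed only through *arms*, one of which is chosen at each time step. Gupta, Joshi and Yağan showed that on a finite alphabet, the distribution of $X$ can be estimated consistently exactly when the arms identify it. We solve the same problem when $X$ is countably valued or has a density, for an arbitrary family of deterministic or noisy arms. We introduce a one-sided divergence $D$, defined by a single pull, and prove that consistent estimation is possible if and only if $D(P,Q_j)\to0$ forces $Q_j\to P$. For every uniformly continuous real-valued property of the distribution, we determine the optimal worst-case limiting error exactly, and attain it with a non-adaptive algorithm. Identifiability turns out to be insufficient. There are identifiable models in which no algorithm estimates the probability of a fixed event with a smaller worst-case limiting error than the constant guess $1/2$. One has just two deterministic arms. Another is the Gaussian mixture model with rational means and three known variances.

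## I. Introduction

Many quantities of interest can be measured only through coarse or noisy questions. An income is reported as lying above or below a threshold, and a latent type is seen through a random response. Before asking how many answers are needed to learn the hidden distribution, one must know whether any number is enough.

Gupta, Joshi and Yağan [1] posed this question for a learner who chooses one of the functions $g_1,\ldots,g_K$ at each step and sees its value on a fresh copy of $X$. When $X$ takes $n$ values, they proved that consistent estimation is possible if and only if a matrix built from the functions has rank $n$. The rank condition says that different distributions produce different observations, that is, the model is identifiable.

Incomes, counts and latent types seldom range over a known finite set. This paper finds the condition that replaces the rank condition on infinite alphabets, and the error that remains when it fails.

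### A. Related Prior Work

Later work on choosing among indirect observations has concentrated on efficiency and sample complexity in finite dimension [2], [3]. A single noisy arm is a mixture model. For mixtures, consistency is classically derived from identifiability together with continuity and compactness assumptions [4], [5], or from special structure such as convolution [6]. Devroye and Dytso [7] state that identifiability alone yields an $L^1$-consistent estimator of a mixing density when the observation is discrete. Theorem 5(d) shows that this statement needs a further hypothesis for general kernels, and Theorem 1 gives the weakest one.

For general statistical models, identifiability is known not to imply estimability; see, for example, [8]. Le Cam and Schwartz [9] characterize estimable parameters as limits of functions that are uniformly continuous for a structure generated by all tests on all sample sizes. Cover [10] and Dembo and Peres [11] study the corresponding question for hypothesis tests. Our criterion involves a single pull, covers adaptive sampling, and gives the value of the limiting error.

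The closest result is in the theory of deterministic inverse problems. Vinokurov, Petunin and Plichko proved that an injective bounded operator on a separable Banach space has a regularizable inverse if and only if the range of its adjoint is *norming*; see the survey [12]. For probability distributions, this condition is sufficient but not necessary (Remark 1).

Our proofs use several existing ideas. Baire category arguments appear in [11], [12]. The averaging step in Lemma 2 is due to Davie and Gamelin [13]. The algorithm combines learning by enumeration [10], [14] with a comparison rule in the style of Lepskii [15]. Expressing the error through a modulus of continuity follows Donoho and Liu [16].

### B. Main Contributions

We obtain the following results for arbitrary families of arms.

1. We give a necessary and sufficient condition for consistent estimation of the distribution, or of any uniformly continuous property of it (Theorem 1).
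2. We prove a lower bound on the limiting error of all adaptive algorithms (Theorem 3). A non-adaptive algorithm matches it exactly for real-valued properties, and within a factor of four in general (Theorem 4).
3. We determine where identifiability stops being sufficient for deterministic arms. It suffices for one arm, and for finitely many arms on a countable alphabet (Theorem 2). It fails for two arms on a continuous alphabet, and for countably many binary arms on a countable alphabet (Theorem 5).

## II. Problem Formulation

Let $\mathcal X$ be a standard Borel space with a nonzero $\sigma$-finite measure $\lambda$. The hidden variable has an unknown density $P$ in the set $\Delta$ of all probability densities with respect to $\lambda$. Counting measure gives all distributions on a countable alphabet. Under the $L^1$ norm, $\Delta$ is complete and separable.

Arms are indexed by a standard Borel space. Pulling arm $k$ when the hidden value is $x$ produces an output with law $W_k(\cdot\mid x)$ on a standard Borel space, where $W$ is jointly measurable. The arm is *deterministic* if its output is a function $g_k(x)$.

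At step $t$, an algorithm chooses an arm $c_t$ using past outputs and a random seed. It observes the output $Y_t$ of that arm on a fresh $X_t\sim P$, and reports an estimate $\hat\psi_t$ of a target $\psi(P)$. All these rules are measurable.

The target is any uniformly continuous map $\psi$ from $\Delta$ to a separable metric space with metric $d$. It is bounded, because $\Delta$ is bounded and convex. Examples are $P$ itself, the probability of an event, and the $L^1$ distance from $P$ to a given class.

**Definition 1 (Estimation error).** The error at step $t$ and the optimal limiting error are
$$
\varepsilon_P(t)=\mathbb E_P\big[d(\hat\psi_t,\psi(P))^2\big],\qquad
\varepsilon^*=\inf_{\text{algorithms}}\ \sup_{P\in\Delta}\ \limsup_{t\to\infty}\varepsilon_P(t).
$$
An algorithm is *asymptotically consistent* if $\varepsilon_P(t)\to0$ for every $P$.

On a finite alphabet, $\psi(P)=P$ with the Euclidean metric gives the error of [1]. The limit is taken with $P$ fixed, so no uniformity in $P$ is required.

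**Definition 2 (Identifiability).** Two densities are *indistinguishable* if every arm has the same output law under both. The target is *identifiable* if it agrees on indistinguishable densities.

The next two examples use the alphabet
$$
\mathcal T=\{0\}\cup\{j:j\ge1\}\cup\{(j,i):j,i\ge1\},
$$
and we write $C_j=\{(j,i):i\ge1\}$. Their arms are binary, and we specify each by its probability of answering "yes" as a function of $x$.

**Example 1.** The arms are $\mathbf 1_{(j,i)}$ and $v_j=\mathbf 1_{C_j}+\frac1j\mathbf 1_j$, for all $j,i$. They determine every $P(j,i)$, hence every $P(j)$, and finally $P(0)$ by subtraction. This example is modeled on Mazurkiewicz's construction in Banach space theory (see [12]).

**Example 2.** The arms are $\mathbf 1_{(j,i)}$, $\mathbf 1_{C_j}$ and $v_j=\mathbf 1_{E_j}+\frac1j\mathbf 1_j$, where $E_j=\{(j,i):i\text{ even}\}$. Again $P$ is identifiable.

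We will see that $P$ can be learned in Example 2 but not in Example 1.

## III. Structural Properties of the Arms

### A. Conditions for asymptotically consistent estimation

Let $V$ be the set of functions
$$
f(x)=\iint\varphi(k,y)\,W_k(dy\mid x)\,\pi(dk),\tag{1}
$$
where $\pi$ is a probability measure on the arms and $\varphi$ is bounded and measurable. One pull of an arm drawn from $\pi$ gives a bounded unbiased estimate of $\mathbb E_Pf$.

The set $V$ contains the constants. It is a vector space, since two measures $\pi_1,\pi_2$ have bounded densities with respect to their average. In the setting of [1], it is the row space of the sample generation matrix. For countably many binary arms $v_k$, it consists of the sums $c+\sum_kc_kv_k$ with $\sum_k|c_k|<\infty$. Let $V_+$ denote the members of $V$ that are nonnegative $\lambda$-almost everywhere.

**Definition 3 (Observable divergence and modulus).** For $P,Q\in\Delta$, let
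$$
D(P,Q)=\sup_{f\in V_+}\big\{\mathbb E_P\min(f,1)-\mathbb E_Qf\big\}.
$$
Define
$$
\omega(P)=\lim_{r\downarrow0}\ \sup\big\{d(\psi(P),\psi(Q)):D(P,Q)\le r\big\},\qquad \omega=\sup_{P\in\Delta}\omega(P).
$$

With direct samples, $D$ is the total variation distance. In general, part (c) below and Lemma 2 give it the following meaning: after replacing a fraction $D(P,Q)$ of its mass, $P$ can imitate $Q$ arbitrarily well.

**Lemma 1.**

(a) *For $P,Q,R\in\Delta$, we have $0\le D(P,Q)\le\|P-Q\|_1$ and $D(P,Q)\le D(R,Q)+\|P-R\|_1$. Moreover, $D(P,Q)\ge|\mathbb E_Pf-\mathbb E_Qf|$ for every $f\in V$ with $0\le f\le1$.*

(b) *If $0\le r\le1$ and $\mathbb E_Qf\ge(1-r)\mathbb E_Pf$ for all $f\in V_+$, then $D(P,Q)\le r$.*

(c) *If $D(P,Q)\le\delta<1$, there is a function $P'$ with $0\le P'\le P$ and $\int P'=1-\delta$ such that $\int f\,(Q-P')\ge0$ for all $f\in V_+$.*

*Proof.* Part (a) follows from the definition, using both $f$ and $1-f$ for the last claim. For (b), use $\mathbb E_Qf\ge(1-r)\mathbb E_P\min(f,1)$.

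For (c), consider
$$
L(P',f)=1-\int P'+\int f\,(P'-Q),\qquad 0\le P'\le P,\quad f\in V_+ .
$$
This function is affine in each variable. It is weakly continuous in $P'$, which ranges over a weakly compact convex subset of $L^1$. Under these conditions, the minimax theorem [17] gives $\min_{P'}\sup_fL=\sup_f\min_{P'}L$.

For fixed $f$, the minimum is attained at $P'=P\mathbf 1_{\{f<1\}}$, so the right side equals $D(P,Q)$. For fixed $P'$, the supremum is $1-\int P'$ if $\int f(Q-P')\ge0$ throughout $V_+$, and is infinite otherwise. Hence some $P'$ of mass $1-D(P,Q)$ satisfies these inequalities. Scale it down to mass $1-\delta$. ∎

By (a) and (b), $D(P,Q)=0$ exactly when $P$ and $Q$ are indistinguishable. Identifiability therefore says that $D(P,Q)=0$ implies $\psi(Q)=\psi(P)$. Our main result is that learning requires this implication to hold in the limit.

**Theorem 1.** *For every family of arms and every target,*
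$$
\frac{\omega^2}{4}\le\varepsilon^*\le\omega^2,
\qquad\text{and}\qquad
\varepsilon^*=\frac{\omega^2}{4}\quad\text{if }\psi\text{ is real-valued}.
$$
*Moreover, the following are equivalent.*

1. *Some adaptive algorithm has $\hat\psi_t\to\psi(P)$ in probability for every $P$.*
2. *For every $P$ and every sequence $Q_j$ in $\Delta$, $D(P,Q_j)\to0$ implies $\psi(Q_j)\to\psi(P)$.*
3. *Some non-adaptive algorithm is asymptotically consistent and has $\hat\psi_t\to\psi(P)$ almost surely for every $P$.*

*Proof.* Statement 2 says that $\omega=0$. Theorem 3 below gives the lower bound and $1\Rightarrow2$. Theorem 4 gives the upper bounds and $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate. ∎

On a countable alphabet, the $\ell^1$ and $\ell^2$ metrics induce the same topology on $\Delta$. The condition for learning $P$ is therefore the same for both.

We now return to the examples. In Example 1, let $f\in V_+$ have constant term $c$ and coefficient $c_j$ on $v_j$. Then $c+c_j=\lim_if(j,i)\ge0$, so
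$$
f(j)=c+c_j/j\ \ge\ (1-1/j)f(0).\tag{2}
$$
By Lemma 1(b), the point masses satisfy $D(\delta_0,\delta_j)\le1/j$. For $\psi(P)=P(0)$, we get $\omega=1$ and $\varepsilon^*=1/4$.

In Example 2, fix $Q$ and a symbol $x$. We claim that there are $f\in V_+$ with $f(x)=1$ and $\mathbb E_Qf$ arbitrarily close to $Q(x)$.

- For $x=(j,i)$, use its indicator.
- For $x=j$, use $\mathbf 1_j+j\mathbf 1_{\{(j,i):\,i>I,\ i\text{ even}\}}$ and let $I\to\infty$.
- For $x=0$, note that $w_{j,I}=\mathbf 1_j-j\mathbf 1_{\{(j,i):\,i>I,\ i\text{ odd}\}}$ lies in $V$. Use $1-\sum_{j\le J}(w_{j,I}+\mathbf 1_{C_j})$, and let $I\to\infty$ and then $J\to\infty$.

Thus $D(P,Q)\ge P(x)-Q(x)$ for every $x$. By dominated convergence, $D(P,Q_j)\to0$ implies $\sum_x(P(x)-Q_j(x))^+\to0$. So $P$ can be learned.

**Remark 1.** Put $\|h\|_V=\sup\{\int fh:f\in V,\ |f|\le1\}$. The space $V$ is *norming* if this is equivalent to the $L^1$ norm. Since $D(P,Q)\ge\frac12\|P-Q\|_V$, a norming $V$ makes $P$ learnable.

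The converse fails. In Example 2, suppose $|f|\le1$. Comparing the limits of $f(j,i)$ over even and odd $i$ shows that the coefficient of $v_j$ has absolute value at most $2$. Hence $\|\delta_j-\delta_0\|_V\le2/j$, although $P$ is learnable. In particular, Theorem 1 becomes false if $D$ is replaced by the symmetric distance $\|P-Q\|_V$.

### B. When identifiability is enough

**Theorem 2.** *Suppose there is one deterministic arm, or there are finitely many deterministic arms and the alphabet is countable. Then every identifiable target can be estimated consistently.*

*Proof.* Let $D(P,Q_j)\to0$. By Lemma 1(a), the law of each $g_k(X)$ under $Q_j$ converges in total variation to its law under $P$. Let $\nu_j$ be the law of $G=(g_1,\ldots,g_K)$ under $Q_j$.

Every subsequence has a further subsequence along which $\nu_j$ converges in total variation to the law $\nu$ of $G$ under some $R\in\Delta$. For one arm, take $R=P$. For a countable alphabet, convergence of the $K$ marginals makes $(\nu_j)$ tight on the discrete set $G(\mathcal X)$. In both cases, $R$ is indistinguishable from $P$.

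Along this subsequence, put $m_j=\nu_j\wedge\nu$ and
$$
Q_j'=Q_j\,\frac{dm_j}{d\nu_j}(G)+R\Big(1-\frac{dm_j}{d\nu}(G)\Big).
$$
Under $Q_j'$, the law of $G$ is $\nu$, so $\psi(Q'_j)=\psi(P)$. Also $\|Q_j'-Q_j\|_1\to0$. Uniform continuity gives $\psi(Q_j)\to\psi(P)$ along the subsequence, and hence along the whole sequence. Apply Theorem 1. ∎

For a finite alphabet, this recovers the sufficiency of the rank condition of [1].

## IV. Lower Bound on the Estimation Error

Call $\mu\in L^1$ a *pseudo-density* if $\int\mu=1$ and $\int f\mu\ge0$ for all $f\in V_+$. A pseudo-density may take negative values. The next lemma, proved in the Appendix, shows that true densities can imitate it against any adaptive algorithm for any fixed number of steps.

**Lemma 2 (Imitation).** *Let $\mu$ be a pseudo-density, and let $b\ge0$ and $r>0$ satisfy $b+r\mu\in\Delta$. Fix an algorithm, a time $t$, and a bounded measurable function $H$ of the seed and the first $t$ outputs. For every $\gamma>0$, there is $s\in\Delta$ with*
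$$
|\mathbb E_{b+rs}H-\mathbb E_{b+r\mu}H|\le\gamma .
$$

The lower bound has two steps. A category argument finds a small family of densities on which the algorithm has settled by a common time. A member of that family then imitates a distant density until much later.

**Theorem 3 (Lower bound for adaptive algorithms).** *Suppose $\omega>0$, and let $\bar d=\min(d,\omega)$. Every algorithm satisfies*
$$
\sup_{P\in\Delta}\ \limsup_{t\to\infty}\ \mathbb E_P\,\bar d(\hat\psi_t,\psi(P))\ge\frac\omega2 .
$$
*In particular, $\varepsilon^*\ge\omega^2/4$.*

*Proof.* Write $R_t(P)=\mathbb E_P\bar d(\hat\psi_t,\psi(P))$, and take any $e>\sup_P\limsup_tR_t(P)$. Each $R_t$ is continuous on $\Delta$. Indeed, $\bar d$ is a bounded metric, $\psi$ is continuous, and the laws of the first $t$ steps under $P$ and $Q$ differ by at most $t\|P-Q\|_1$ in total variation.

Fix $P\in\Delta$ and $\eta\in(0,1)$. The sets
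$$
F_T=\{s\in\Delta:\ R_t((1-\eta)P+\eta s)\le e\ \text{ for all }t\ge T\}
$$
are closed and cover $\Delta$. By Baire's theorem, some $F_T$ has an interior point $s_0$. So there is $\rho\in(0,1)$ such that $(1-\theta)s_0+\theta s\in F_T$ for all $s\in\Delta$ and $0\le\theta\le\rho$. Set
$$
\delta=\eta\rho,\qquad r=(1-\eta)\delta,\qquad b=(1-\eta)P+(\eta-r)s_0 .
$$
Since $r/\eta\le\rho$,
$$
R_t(b+rs)\le e\qquad\text{for all }s\in\Delta\text{ and }t\ge T.\tag{3}
$$

Now let $Q$ be any density with $D(P,Q)\le\delta$, and take $P'$ from Lemma 1(c). Then $\mu=(Q-P')/\delta$ is a pseudo-density. Because $P'\le P$, the function
$$
Q'=b+r\mu=(1-\eta)(Q+P-P')+(\eta-r)s_0
$$
is a true density. By the choice of $e$, there is $t\ge T$ with $R_t(Q')<e$.

Apply Lemma 2 at this time with $H=\bar d(\hat\psi_t,\psi(Q'))$. It gives $s\in\Delta$ such that
$$
\mathbb E_{b+rs}\,\bar d(\hat\psi_t,\psi(Q'))<e .
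$$
Together with (3) and the triangle inequality, this yields $\bar d(\psi(b+rs),\psi(Q'))\le2e$.

We have $b+rs\ge(1-\eta)P$ and $Q'\ge(1-\eta)Q$. These densities are therefore within $2\eta$ of $P$ and $Q$, respectively. If $\kappa$ is the modulus of uniform continuity of $\psi$, then
$$
\bar d(\psi(P),\psi(Q))\le2e+2\kappa(2\eta).
$$
This holds for every $Q$ with $D(P,Q)\le\delta$. Since $\omega(P)\le\omega$, it follows that $\omega(P)\le2e+2\kappa(2\eta)$. Letting $\eta\to0$ and taking the supremum over $P$ gives $\omega\le2e$. The bound on $\varepsilon^*$ follows from Jensen's inequality. ∎

**Remark 2.** The bound also holds if only strictly positive densities are allowed, as in [1]. Fix a positive density $P_*$, take $\eta<1/2$, and repeat the proof with $(1-2\eta)P+\eta P_*$ in place of $(1-\eta)P$ and with $r=(1-2\eta)\delta$.

## V. Proposed Distribution Learning Algorithm

The algorithm has two parts. A fixed schedule of pulls produces lower estimates of $D(a,P)$ for candidate densities $a$. These estimates are then used to discard candidates and combine the rest.

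### A. Choosing the arms

Let $\lambda_0$ be a probability measure equivalent to $\lambda$. For each integer $n$, choose a countable $L^1(\lambda_0)$-dense subset of $\{f\in V:0\le f\le n\}$. List their union as $f_1,f_2,\ldots$. By bounded convergence,
$$
D(a,P)=\sup_m\{\mathbb E_a\min(f_m,1)-\mathbb E_Pf_m\}\qquad\text{for all }a,P\in\Delta.\tag{4}
$$
Represent $f_m$ as in (1) by $\pi_m$ and $\varphi_m$, and choose $B_m>0$ with $|\varphi_m|\le B_m$.

When $t$ is an odd multiple of $2^{m-1}$, draw $c_t$ from $\pi_m$ and record $\varphi_m(c_t,Y_t)$. Let $n_m(t)$ be the number of such records by time $t$, and let $A_m(t)$ be their average. Define
$$
\hat D_t(a)=\max_{m:\,n_m(t)\ge1}\Big\{\mathbb E_a\min(f_m,1)-A_m(t)-B_m\sqrt{6\ln t/n_m(t)}\Big\}.
$$

**Lemma 3.** *Almost surely under $P$, the following both hold. For all large $t$, $\hat D_t(a)\le D(a,P)$ for every $a\in\Delta$. For every $a\in\Delta$, $\hat D_t(a)\to D(a,P)$.*

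*Proof.* By Hoeffding's inequality,
$$
\Pr\Big(A_m(t)+B_m\sqrt{6\ln t/n_m(t)}<\mathbb E_Pf_m\Big)\le t^{-3}.
$$
At most $t$ indices $m$ are in use at time $t$, so the Borel–Cantelli lemma gives the first claim. For each fixed $m$, $n_m(t)$ grows linearly and $A_m(t)\to\mathbb E_Pf_m$ almost surely. By (4), $\liminf_t\hat D_t(a)\ge D(a,P)$. ∎

### B. Combining the observations

Fix a countable dense set $\Delta_0\subset\Delta$. A *certificate* is a triple $(a,r,\gamma)$, with $a\in\Delta_0$ and rational $r,\gamma\in(0,1]$, such that
$$
D(a,Q)\le r\quad\Longrightarrow\quad d(\psi(a),\psi(Q))\le\omega+\gamma\qquad\text{for all }Q\in\Delta .
$$
The set of certificates is countable and does not depend on the unknown density. A certificate is *valid for $P$* if $D(a,P)\le r$.

**Lemma 4.** *For every $P$ and every rational $\gamma\in(0,1]$, some certificate $(a,r,\gamma)$ is valid for $P$ and satisfies $d(\psi(a),\psi(P))\le\gamma$.*

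*Proof.* Choose a rational $r\in(0,1]$ such that $D(P,Q)\le2r$ implies $d(\psi(P),\psi(Q))\le\omega+\gamma/2$. Choose $a\in\Delta_0$ with $\|a-P\|_1\le r$ and $d(\psi(a),\psi(P))\le\gamma/2$. By Lemma 1(a), $D(a,P)\le r$, and $D(a,Q)\le r$ implies $D(P,Q)\le2r$. The triangle inequality finishes the proof. ∎

Enumerate the certificates as $(a_i,r_i,\gamma_i)$, and write $z_i=\psi(a_i)$.

**Algorithm 1.** At step $t$:

1. Pull an arm according to the schedule of Section V-A.
2. Call an index $i\le t$ *alive* if $\hat D_t(a_i)\le r_i$. If none is alive, report $z_1$ and go to the next time step.
3. *Accept* an alive index $i$ if $d(z_i,z_l)\le\omega+\gamma_i+\gamma_l$ for every alive $l<i$.
4. For a real-valued target, report the midpoint of
$$
\bigcap_{i\text{ accepted}}\big[z_i-\tfrac\omega2-\gamma_i,\ z_i+\tfrac\omega2+\gamma_i\big].
$$
For any other target, report $z_i$ for the first accepted index with the smallest $\gamma_i$.

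The first alive index is always accepted. Any two accepted indices satisfy the inequality in step 3. The intervals in step 4 therefore meet pairwise, and so have a common point.

**Theorem 4 (Achievability).** *For every $P$, Algorithm 1 satisfies $\limsup_td(\hat\psi_t,\psi(P))\le\omega$ almost surely and $\limsup_t\varepsilon_P(t)\le\omega^2$. For a real-valued target, both bounds hold with $\omega/2$ in place of $\omega$.*

*Proof.* Work on the event of Lemma 3. Fix a rational $\gamma\in(0,1]$, and let $i$ index the certificate given by Lemma 4. For all large $t$, an index $l\le i$ is alive exactly when its certificate is valid for $P$. For each such valid $l$,
$$
d(z_i,z_l)\le d(z_i,\psi(P))+d(\psi(P),z_l)\le\gamma_i+\omega+\gamma_l .
$$
Hence $i$ is accepted at all large times, whichever later indices are alive.

For a real-valued target, the report is then within $\omega/2+\gamma$ of $z_i$, and so within $\omega/2+2\gamma$ of $\psi(P)$. Otherwise, the report is an accepted $z_l$ with $\gamma_l\le\gamma$, which is within $\omega+3\gamma$ of $\psi(P)$. Let $\gamma\to0$. The reports are uniformly bounded, so the mean-square bounds follow from the reverse Fatou lemma. ∎

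In particular, adaptive choice of arms never enlarges the class of learnable targets, and never reduces the optimal limiting error for a real-valued target.

## VI. Identifiable Distributions That Cannot Be Learned

**Theorem 5.** *There are models of each of the following kinds in which $P$ is identifiable, yet $\varepsilon^*=1/4$ for the probability of some fixed event. In particular, $P$ has no $L^1$-consistent estimator in these models.*

(a) *$X$ has a density on $[0,1]$, and there are two deterministic real-valued arms.*

(b) *The alphabet is countable, and there are countably many deterministic binary arms.*

(c) *$X=(m,v)$ ranges over $\mathbb Q\times\{1,2,3\}$, and the only arm outputs a normal variable with mean $m$ and variance $v$. The event is $\{v=3\}$.*

(d) *$X$ has a density on $\mathbb R$, and there is one noisy arm with countably many outputs.*

*Proof.* In each case we first show that any $h\in L^1$ annihilating $V$ is zero, which gives identifiability. We then find $P$ concentrated on an event, and $Q_j$ concentrated on its complement, such that
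$$
\mathbb E_{Q_j}f\ge(1-r_j)\,\mathbb E_Pf\quad\text{for all }f\in V_+,\qquad r_j\to0.\tag{5}
$$
Lemma 1(b) then gives $\omega=1$, and Theorem 1 gives $\varepsilon^*=1/4$.

**(a)** *Construction.* Let $\Omega=\mathbb Z^{\mathbb N}$. Let $\rho$ be the product probability measure whose $n$th factor gives $z$ a mass proportional to $\exp(-2^{-n}|z|)$. A *cylinder* is a subset of $\Omega$ that fixes a finite, possibly empty, initial segment of coordinates.

Choose disjoint infinite sets $I_x\subset\mathbb N$ for $x\in\mathcal T\setminus\{0\}$, with $\min I_j>j$. For each $n\in I_x$, choose a cylinder $Z_n$ that depends only on coordinates before $n$. Do this so that, for every $x$, each cylinder occurs as $Z_n$ for some $n\in I_x$. Define $S_x:\Omega\to\Omega$ by
$$
(S_xu)_n=u_n+\mathbf 1\{n\in I_x,\ u\in Z_n\}.
$$
This triangular map permutes the cylinders of each length. It changes their masses by a factor between $e^{-\kappa_x}$ and $e^{\kappa_x}$, where $\kappa_x=\sum_{n\in I_x}2^{-n}$. The image measure therefore satisfies
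$$
e^{-\kappa_x}\rho\le S_x\rho\le e^{\kappa_x}\rho .\tag{6}
$$
Note that $\kappa_j\le2^{-j}$ and $\sum_x\kappa_x\le1$.

Take $\mathcal X=\mathcal T\times\Omega$, with $\lambda$ the product of counting measure and $\rho$. Writing $S_j^m$ for the $m$th iterate, set
$$
T_0=\mathrm{id},\qquad T_j=S_j,\qquad T_{(j,i)}=S_j^{\,j}\circ S_{(j,i)} .
$$
The two arms are $g_1(x,u)=u$ and $g_2(x,u)=T_xu$. Since $\lambda$ is nonatomic, Borel isomorphisms turn this into a model of densities on $[0,1]$ with real-valued arms.

*Identifiability.* For each $n$, the function $w_n(x,u)=(T_xu)_n-u_n$ is bounded. Clipping both of its terms to $[-M,M]$ gives members of $V$ that converge boundedly to $w_n$. So if $h$ annihilates $V$, then $\int w_nh=0$.

For $n\in I_{(j,i)}$, we have $w_n=\mathbf 1\{x=(j,i),\,u\in Z_n\}$. Thus $h((j,i),\cdot)$ integrates to zero over every cylinder, and vanishes. For $n\in I_j$, the function $w_n$ equals $\mathbf 1\{x=j,\,u\in Z_n\}$ outside $C_j\times\Omega$. So $h(j,\cdot)$ vanishes too. The arm $g_1$ then forces $h(0,\cdot)=0$.

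*Verification of (5).* Let $f(x,u)=\varphi(u)+\varphi'(T_xu)$ belong to $V_+$. Fix $j$ and write $\nu_m=S_j^m\rho$. Integrate $f((j,i),\cdot)$ against $\rho$ and let $i\to\infty$. Since $\kappa_{(j,i)}\to0$, (6) gives
$$
\int\varphi\,d\nu_0+\int\varphi'\,d\nu_j\ge0.\tag{7}
$$
Under $P$, let $x=0$ and $u\sim\rho$. Under $Q_j$, let $x=j$ and $u\sim\frac1j\sum_{m=0}^{j-1}\nu_m$. By (7), then (6) and $f(0,\cdot)\ge0$,
$$
\mathbb E_{Q_j}f=\frac1j\sum_{m=0}^{j-1}\Big(\int\varphi\,d\nu_m+\int\varphi'\,d\nu_{m+1}\Big)
\ge\frac1j\sum_{m=1}^{j-1}\int f(0,\cdot)\,d\nu_m
\ge\Big(1-\frac1j\Big)e^{-j2^{-j}}\,\mathbb E_Pf .
$$

**(b)** Let the alphabet be a disjoint union of groups $G_0,G_1,\ldots$, with $|G_0|=2$ and $|G_j|=2j+1$ for $j\ge1$. Call a $\pm1$-valued function *balanced* if its sum over every group has absolute value at most one. Draw balanced functions $g_1,g_2,\ldots$ uniformly on each group, independently across groups and arms. Almost surely:

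- every balanced function is a pointwise limit of some of the $g_k$;
- for every $K$, the vector $(g_1(x),\ldots,g_K(x))$ takes all $2^K$ values as $x$ varies.

Fix such a family. If $h$ annihilates $V$, the first property shows that it annihilates every balanced function. For $x\notin G_0$, there are two balanced functions that differ only at $x$, so $h(x)=0$. The two values of $h$ on $G_0$ then have zero difference and zero sum. Thus $h=0$.

By the second property, $f=c+\sum_kc_kg_k\ge0$ implies $\sum_k|c_k|\le c$. Let $P$ be uniform on $G_0$ and $Q_j$ uniform on $G_j$. Then $\mathbb E_Pf=c$ and $\mathbb E_{Q_j}f\ge c-c/(2j+1)$, which is (5).

**(c)** Let $\phi_v$ be the centered normal density with variance $v$, and regard $h_v=h(\cdot,v)$ as an atomic signed measure. If $h$ annihilates $V$, then $\sum_vh_v*\phi_v=0$. Dividing Fourier transforms by that of $\phi_1$ gives
$$
h_1+h_2*\phi_1+h_3*\phi_2=0 .
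$$
The first term is atomic and the others are absolutely continuous, so $h_1=0$. Repeating the argument gives $h_2=h_3=0$.

Let $f\in V_+$ come from the statistic $\varphi$. The continuous function $u=\varphi*\phi_1$ is nonnegative on $\mathbb Q$, and hence on $\mathbb R$. Moreover, $f(m,2)=(u*\phi_1)(m)$ and $f(0,3)=\int u\phi_2$.

Let $P$ be the point mass at $(0,3)$. For $k\in\mathbb Z$, let $Q_j(k/j,2)=\phi_1(k/j)/(jN_j)$, where the normalizing constant $N_j$ tends to $1$. The identity $\phi_1(m)\phi_1(y-m)=\phi_2(y)\phi_{1/2}(m-y/2)$ gives
$$
\mathbb E_{Q_j}f=\frac1{N_j}\int u(y)\phi_2(y)\Big[\frac1j\sum_k\phi_{1/2}\Big(\frac kj-\frac y2\Big)\Big]dy .
$$
The bracket is a Riemann sum for a density whose total variation as a function is less than $2$. It is therefore at least $1-2/j$ for every $y$, which proves (5).

**(d)** Identify $\mathbb R$ with $\mathcal T\times[0,1)$. Let $v$ range over the arms of Example 1 and the constant $1$, and let $c$ range over the rationals in $(0,1]$. For each pair, include an arm that answers "yes" with probability $v(x)\mathbf 1\{u<c\}$.

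If $h$ annihilates $V$, the argument of Example 1 gives $\int_0^ch(x,u)\,du=0$ for all $x$ and $c$. So $h=0$. For $f\in V_+$, inequality (2) holds for $f(\cdot,u)$ at almost every $u$. This gives (5) with $P$ uniform on $\{0\}\times[0,1)$ and $Q_j$ uniform on $\{j\}\times[0,1)$.

Finally, merge the arms into one by drawing an arm from a fixed distribution of full support and reporting its label with its answer. This preserves identifiability and can only shrink $V$. ∎

**Remark 3.** Three variances are needed in (c) to hide the law of the variance. Suppose $v\in\{1,2\}$, and write $P_v=P(\cdot,v)$. Every real trigonometric polynomial has the form $\varphi*\phi_1$ with $\varphi$ bounded, and those with values in $[0,1]$ determine total variation distance. So $D(P,Q)$ is at least the total variation distance between $P_1+P_2*\phi_1$ and $Q_1+Q_2*\phi_1$. Evaluating these measures on $\mathbb Q$ gives $D(P,Q)\ge|P(v=1)-Q(v=1)|$. The law of the variance is then learnable by Theorem 1.

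## VII. Concluding Remarks

On a finite alphabet, the arms allow a distribution to be learned as soon as they determine it. On a countable or continuous alphabet, they must also determine it stably under a vanishing amount of contamination. The divergence $D$ measures this stability from a single pull. Its modulus gives the exact limiting error for real-valued targets, whether or not the arms are chosen adaptively.

The results concern limits: Algorithm 1 is not claimed to be computationally efficient, and we give no convergence rates. Two questions remain open. One is the exact constant between $1/4$ and $1$ in Theorem 1 for vector-valued targets. The other is the right criterion when $X$ may have any Borel distribution, with no dominating measure, where the countable family of certificates is no longer available.

## Appendix

*Proof of Lemma 2.* Put $Q=b+r\mu$. Since $\int\mu=1$, the function $b+rs$ is a density for every $s\in\Delta$.

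**Step 1: Matching finitely many means.** Given $f_1,\ldots,f_m\in V$, the vector $(\int f_l\mu)_l$ lies in the closure of the convex set $\{(\int f_ls)_l:s\in\Delta\}$. Otherwise, a separating hyperplane would give $f\in V$ with
$$
\int f\mu<\inf_{s\in\Delta}\int fs=\operatorname{ess\,inf}f .
$$
Then $f-\operatorname{ess\,inf}f$ would lie in $V_+$ and have negative integral against $\mu$, a contradiction.

**Step 2: Changing one sample.** For $a_1,\ldots,a_t\in\Delta$, let $M(a_1,\ldots,a_t)$ be the expectation of $H$ when the hidden variables are independent and $X_i$ has density $a_i$. Fix every argument except the $i$th. We claim that $M=\int fa_i$ for some $f\in V$.

Let $Z$ be the history before step $i$, including the seed, and let $\pi$ be the law of the arm $c_i$. Neither law depends on $a_i$. Running the remaining steps from history $z$ and output $Y_i=y$ gives an expected value $\Gamma(z,y)$ of $H$. This function is bounded and measurable, and does not depend on $a_i$ either. Using a regular conditional distribution of $Z$ given $c_i$, put
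$$
\varphi(k,y)=\mathbb E[\Gamma(Z,y)\mid c_i=k].
$$
The function $f$ defined from $\pi$ and $\varphi$ by (1) proves the claim.

**Step 3: Averaging.** Fix $\beta>0$ and an integer $N$. We choose $P_n=b+rs_n$, with $s_n\in\Delta$, successively for $n=1,\ldots,N$. We require that replacing $Q$ by $P_n$ in any one argument changes $M$ by at most $\beta$, whenever the other arguments lie in $\{Q,P_1,\ldots,P_{n-1}\}$. By Step 2, these are finitely many conditions of the form $r\,|\int f(s_n-\mu)|\le\beta$ with $f\in V$. Step 1 shows that they can be met.

If $n_1,\ldots,n_t$ are distinct, replace $P_{n_1},\ldots,P_{n_t}$ by $Q$ one at a time, in decreasing order of index. This gives
$$
|M(P_{n_1},\ldots,P_{n_t})-M(Q,\ldots,Q)|\le t\beta .
$$

Let $s=\frac1N\sum_ns_n$. Since $M$ is affine in each argument, $\mathbb E_{b+rs}H$ is the average of $M(P_{n_1},\ldots,P_{n_t})$ over all $N^t$ tuples. At most a fraction $t^2/N$ of them contain a repeated index. Hence
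$$
|\mathbb E_{b+rs}H-\mathbb E_QH|\le t\beta+\frac{2t^2\sup|H|}{N},
$$
which is at most $\gamma$ for small $\beta$ and large $N$. ∎
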